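\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\BQL}{\mathrm{BQL}}

\begin{document}

\title{The Error Bound for Backward Quadrature Learning:\\ A Proof by One Energy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}.
We give a short proof of the global error bound of Han, Ji and Qi~\cite{HJQ} for backward quadrature learning (BQL), a solver for parametric semilinear parabolic PDEs. The original proof combines a stability analysis with the classical discretization theorem for backward stochastic differential equations (BSDEs), which rests on the path regularity of the process $Z$. We replace both parts by one discrete energy inequality. It is applied to the learning error, to the discretization error, and to the gradient of the discrete value function. No discretization or regularity theorem for BSDEs is used, and the bound is obtained for every time partition. First-order mean-square convergence follows under the original hypotheses.

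\section{Introduction}

\subsection{Problem setting and earlier proofs}

In pricing, control and uncertainty quantification, one equation must often be solved for many values of a parameter. A standard model is the family
\begin{equation}
\partial_tu^p+\mu_p\cdot D_xu^p+\tfrac12\operatorname{Tr}(\sigma_p\sigma_p^\top D_x^2u^p)
+f_p(t,x,u^p,\sigma_p^\top D_xu^p)=0,\qquad u^p(T,\cdot)=g_p,
\label{eq:pde}
\end{equation}
on $[0,T]\times\R^d$, indexed by $p\in\mathcal P\subset\R^{d_p}$. The BQL method of Han, Ji and Qi~\cite{HJQ} runs the Euler scheme for the associated BSDE with trained quadrature rules in place of conditional expectations. Their main theorem bounds the total squared error by the mesh size plus a weighted sum of local errors.

As is usual for learning-based backward schemes~\cite{HPW,GPW}, the proof has two parts. The first propagates the local errors through the recursion. The second, which is quoted from~\cite{Zhang04,BZ}, states that the exact Euler scheme has squared error of the order of the mesh. This is the deeper part, because the coefficients are only Lipschitz and the diffusion may degenerate. Its classical proof differentiates the continuous forward--backward system, represents $Z$ through the inverse of the Jacobian flow, and deduces the $L^2$-regularity of $Z$ in time~\cite{MZ,Zhang04}.

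One can instead measure the error by the defect of the discrete solution, as in the a posteriori estimates of Bender and Steiner~\cite{BS}. The main defect is the part of each backward increment that is orthogonal to the Brownian increment. X.~Zhang~\cite[Lemma~1 and Appendix~C]{XZ} recently bounded it by differentiating the discrete value functions, for fully coupled systems under a contraction condition that restricts the time horizon. That work is the closest to ours, and we take the same route to the defect. Our observation is that, in the present setting, the discrete gradients satisfy the same one-step inequality as the errors. The lemma needed for stability therefore proves the discretization estimate as well.

\subsection{Overview of this work}

The paper contains the following results.
\begin{itemize}
\item We prove the total error estimate \cite[Theorem~4.1]{HJQ}, including its discretization term, from a single weighted energy inequality. The only quoted facts are well-posedness and second moments of the equations, the strong error of the \emph{forward} Euler scheme, and the Gaussian Poincar\'e inequality. The partition need not be uniform or fine.
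\item We deduce the convergence theorem \cite[Theorem~4.4]{HJQ} under its original hypotheses. As a by-product, the number of quadrature nodes can be taken linear, rather than quadratic, in the number of time steps.
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:method} fix the notation and recall the method. Section~\ref{sec:theory} proves the theorems, and Section~\ref{sec:conclusion} concludes. The two lemmas that we use are proved in Appendix~\ref{app}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Probabilistic Representation and Euler Scheme}

Let $W$ be a $d$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$. The parameter $P\in\mathcal P$ and the initial state $X_0\in\R^d$ are $\mathcal F_0$-measurable. All coefficients are jointly measurable, and we write $\mu,\sigma,f,g$ for $\mu_P,\sigma_P,f_P,g_P$. The system associated with \eqref{eq:pde} is
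\begin{equation}
\begin{aligned}
X_t&=X_0+\int_0^t\mu(s,X_s)\,ds+\int_0^t\sigma(s,X_s)\,dW_s,\\
Y_t&=g(X_T)+\int_t^T\psi_s\,ds-\int_t^TZ_s\cdot dW_s,\qquad \psi_s:=f(s,X_s,Y_s,Z_s).
\end{aligned}
\label{eq:fbsde}
\end{equation}

For a partition $\pi=\{0=t_0<\dots<t_N=T\}$, put $I_i=[t_i,t_{i+1}]$, $h_i=t_{i+1}-t_i$, $|\pi|=\max_ih_i$ and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$. We use Euclidean and Frobenius norms, and set
\[
\E_i=\E[\,\cdot\mid\mathcal F_{t_i}],\qquad
\Var_i\xi=\E_i|\xi-\E_i\xi|^2,\qquad
\D_i\xi=h_i^{-1}\E_i[\xi\,\Delta W_i].
\]
For $q=(p,x)$, let $\chi_i(q,w)=x+\mu_p(t_i,x)h_i+\sigma_p(t_i,x)w$. The forward Euler scheme is given by $X_0^\pi=X_0$, $Q_i=(P,X_i^\pi)$ and $X_{i+1}^\pi=\chi_i(Q_i,\Delta W_i)$. The backward scheme is
\begin{equation}
Y_N^\pi=g(X_N^\pi),\qquad Z_i^\pi=\D_iY_{i+1}^\pi,\qquad
Y_i^\pi=\E_i\big[Y_{i+1}^\pi+h_if(t_i,X_i^\pi,Y_{i+1}^\pi,Z_i^\pi)\big].
\label{eq:euler}
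\end{equation}
Thus $Y_i^\pi=y_i(Q_i)$ and $Z_i^\pi=z_i(Q_i)$, where $y_N(q)=g_p(x)$ and
\begin{equation}
z_i(q)=h_i^{-1}\E[\Phi\,\Delta W_i],\quad
y_i(q)=\E\big[\Phi+h_if_p(t_i,x,\Phi,z_i(q))\big],\quad
\Phi:=y_{i+1}\big(p,\chi_i(q,\Delta W_i)\big).
\label{eq:functions}
\end{equation}

\subsection{Two Facts about Gaussian Increments}

Let $\xi$ be a square-integrable scalar and $z$ a square-integrable $\mathcal F_{t_i}$-measurable vector. Expanding the square gives
$\Var_i(\xi-z\cdot\Delta W_i)=\Var_i\xi-h_i|\D_i\xi|^2+h_i|z-\D_i\xi|^2$. Hence
\begin{equation}
h_i|\D_i\xi|^2\le\Var_i\xi,\qquad
\Var_i(\xi-\D_i\xi\cdot\Delta W_i)\le\Var_i(\xi-z\cdot\Delta W_i).
\label{eq:proj}
\end{equation}
The Gaussian Poincar\'e inequality \cite[Theorem~3.20]{BLM} states that, for $\phi\in C^1(\R^d)$ with bounded gradient,
\begin{equation}
\Var\phi(\Delta W_i)\le h_i\,\E|\nabla\phi(\Delta W_i)|^2.
\label{eq:poincare}
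\end{equation}

\section{Backward Quadrature Learning Method}
\label{sec:method}

The method of~\cite{HJQ} starts from $\widehat y_N^{\con}(p,x)=g_p(x)$. Given $\widehat y_{i+1}^{\con}$, put $\varphi_i(q,w)=\widehat y_{i+1}^{\con}(p,\chi_i(q,w))$ and
\[
F_i^Z(q,w)=\varphi_i(q,w)\frac{w}{h_i},\qquad
F_i^Y(q,w)=\varphi_i(q,w)+h_if_p\big(t_i,x,\varphi_i(q,w),\widehat z_i^{\BQL}(q)\big).
\]
For $\alpha\in\{Z,Y\}$ and nodes $\vartheta\in(\R^d)^M$, let $\mathcal E_i^\alpha(q;\vartheta)=M^{-1}\sum_{m=1}^MF_i^\alpha(q,\vartheta_m)$. Each time level consists of three least-squares fits over samples of $Q_i$.
\begin{enumerate}
\item The rule $\mathcal E_i^Z(\cdot\,;\vartheta)$ is fitted to a reference target, the average of $F_i^Z$ over $K_Z$ independent $\mathcal N(0,h_i\mathrm{Id})$ nodes. The fitted rule is $\widehat z_i^{\BQL}$.
\item The same procedure for $F_i^Y$, with $K_Y$ reference nodes, gives $\widehat y_i^{\BQL}$.
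\item A continuation surrogate $\widehat y_i^{\con}$ from a class $\mathcal H_i$ is fitted to $\widehat y_i^{\BQL}$.
\end{enumerate}
As in~\cite{HJQ}, the trained functions are regarded as deterministic in the analysis.

\section{Theoretical Analysis}
\label{sec:theory}

We first bound the total error by the local errors. We then estimate the local errors and obtain the rate of convergence.

\subsection{Assumptions and Main Error Estimate}
\label{sec:main}

The standing assumptions are those of \cite[Section~4.1]{HJQ}, with the constants merged into one constant $L$ that does not depend on $p$.
\begin{enumerate}
\item[(i)] $\E|X_0|^2<\infty$.
\item[(ii)] The functions $\mu_p,\sigma_p,f_p,g_p$ are $L$-Lipschitz in each of the variables $x,y,z$ on which they depend, and are bounded by $L$ when these variables vanish.
\item[(iii)] The functions $\mu_p,\sigma_p,f_p$ are $1/2$-H\"older in $t$ with constant $L$.
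\end{enumerate}
In this subsection and in Appendix~\ref{app}, $C$ denotes constants depending only on $T$, $d$, $L$ and $\E|X_0|^2$. The system \eqref{eq:fbsde} has a unique square-integrable solution, and
\begin{gather}
\E\max_{i\le N}|X_i^\pi|^2+\E\int_0^T\big(|\psi_t|^2+|Z_t|^2\big)\,dt\le C,
\label{eq:moments}\\
\E|X_T-X_N^\pi|^2+\max_{i<N}\sup_{t\in I_i}\E|X_t-X_i^\pi|^2\le C|\pi|.
\label{eq:forward}
\end{gather}
These are the basic moment bounds and the strong error of the forward Euler scheme; see \cite{PP}, \cite[Chapters~3--5]{Zhang17} and \cite[Theorem~10.2.2]{KP}. For fixed $(p,x_0)$ they hold with a constant $C(T,d,L)(1+|x_0|^2)$, and one integrates over the law of $(P,X_0)$.

Write $\widehat Y_i=\widehat y_i^{\con}(Q_i)$ and $\widehat Z_i=\widehat z_i^{\BQL}(Q_i)$. The conditional expectations that the two quadrature rules approximate are
\[
\bar Z_i=\D_i\widehat Y_{i+1},\qquad
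\bar Y_i=\E_i\big[\widehat Y_{i+1}+h_if(t_i,X_i^\pi,\widehat Y_{i+1},\widehat Z_i)\big].
\]
The local errors of~\cite{HJQ} are
\[
r_{i,Z}=\E|\bar Z_i-\widehat Z_i|^2,\qquad
r_{i,Y}=\E|\bar Y_i-\widehat y_i^{\BQL}(Q_i)|^2,\qquad
r_{i,\con}=\E|\widehat y_i^{\BQL}(Q_i)-\widehat Y_i|^2,
\]
and we denote their weighted sum by
\[
\mathcal R=\sum_{i<N}\Big[h_ir_{i,Z}+\frac{r_{i,Y}+r_{i,\con}}{h_i}\Big].
\]

\begin{theorem}[Total error estimate]
\label{thm:total}
Under {\rm(i)--(iii)}, for every partition $\pi$,
\[
\mathcal E_{\mathrm{total}}(\pi):=\max_{i\le N}\E|Y_{t_i}-\widehat Y_i|^2
+\sum_{i<N}\E\int_{I_i}|Z_t-\widehat Z_i|^2\,dt\le C|\pi|+C\mathcal R.
\]
The constant depends neither on $\pi$ nor on the trained functions.
\end{theorem}

\begin{proof}
We use the two lemmas of Appendix~\ref{app}. By Lemma~\ref{lem:energy} with unit weights, if an adapted square-integrable sequence $(U_i)$ and adapted variables $e_i\ge0$ satisfy
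\begin{equation}
|U_i-\E_iU_{i+1}|^2\le Kh_i\big(h_i\E_i|U_{i+1}|^2+\Var_iU_{i+1}+e_i\big),\qquad i<N,
\label{eq:H}
\end{equation}
for a constant $K>0$, then
\begin{equation}
\max_{i\le N}\E|U_i|^2+\sum_{i<N}\E\Var_iU_{i+1}\le3e^{(2K+1)T}\,\E\Big[|U_N|^2+\sum_{i<N}e_i\Big].
\label{eq:energy}
\end{equation}
Lemma~\ref{lem:remainder}, itself an application of Lemma~\ref{lem:energy}, gives
\begin{equation}
\sum_{i<N}\E\nu_i\le C|\pi|,\qquad\text{where }\ \nu_i:=\Var_i\big(Y_{i+1}^\pi-Z_i^\pi\cdot\Delta W_i\big).
\label{eq:nu}
\end{equation}
We may assume $\mathcal R<\infty$. Backward induction then shows that $Z_i^\pi,Y_i^\pi$ and $\bar Z_i,\widehat Z_i,\bar Y_i,\widehat Y_i$ are square integrable. It remains to check \eqref{eq:H} twice.

\medskip
\noindent\textit{Step 1: The learning error.}
Take
\[
U_i=Y_i^\pi-\widehat Y_i,\qquad e_i=h_i|\bar Z_i-\widehat Z_i|^2+h_i^{-1}|\bar Y_i-\widehat Y_i|^2,
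\]
so that $U_N=0$ and $\sum_i\E e_i\le2\mathcal R$. Since $Z_i^\pi-\bar Z_i=\D_iU_{i+1}$, we obtain from \eqref{eq:proj} and \eqref{eq:euler}
\begin{align*}
h_i|Z_i^\pi-\widehat Z_i|^2&\le2\Var_iU_{i+1}+2e_i,\\
|U_i-\E_iU_{i+1}|&\le Lh_i\big(\E_i|U_{i+1}|+|Z_i^\pi-\widehat Z_i|\big)+\sqrt{h_ie_i}.
\end{align*}
Squaring the second line and inserting the first gives \eqref{eq:H} with $K=C$. By \eqref{eq:energy} and the first line,
\begin{equation}
\max_{i\le N}\E|Y_i^\pi-\widehat Y_i|^2+\sum_{i<N}h_i\E|Z_i^\pi-\widehat Z_i|^2\le C\mathcal R.
\label{eq:step1}
\end{equation}

\medskip
\noindent\textit{Step 2: The discretization error.}
Now take
\[
U_i=Y_{t_i}-Y_i^\pi,\qquad
e_i=\nu_i+\E_i\int_{I_i}\big(h_i+h_i|\psi_t|^2+|X_t-X_i^\pi|^2+|Y_t-Y_{t_{i+1}}|^2\big)\,dt.
\]
For $t\in I_i$, \eqref{eq:fbsde} gives $\E|Y_t-Y_{t_{i+1}}|^2\le2\E\int_{I_i}(T|\psi_s|^2+|Z_s|^2)\,ds$. Together with \eqref{eq:moments}, \eqref{eq:forward} and \eqref{eq:nu}, this shows that $\E|U_N|^2+\sum_i\E e_i\le C|\pi|$. Again by \eqref{eq:fbsde},
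\[
\int_{I_i}(Z_t-Z_i^\pi)\cdot dW_t=U_{i+1}+\big(Y_{i+1}^\pi-Z_i^\pi\cdot\Delta W_i\big)+\int_{I_i}\psi_t\,dt-Y_{t_i}.
\]
Taking conditional variances and using the It\^o isometry, we get
\begin{equation}
\E_i\int_{I_i}|Z_t-Z_i^\pi|^2\,dt\le3\Var_iU_{i+1}+3e_i.
\label{eq:Zstep}
\end{equation}
Moreover, $U_i-\E_iU_{i+1}=\E_i\int_{I_i}\big[\psi_t-f(t_i,X_i^\pi,Y_{i+1}^\pi,Z_i^\pi)\big]dt$, and the integrand is bounded in absolute value by
\[
L\big(\sqrt{h_i}+|X_t-X_i^\pi|+|Y_t-Y_{t_{i+1}}|+|U_{i+1}|+|Z_t-Z_i^\pi|\big).
\]
The Cauchy--Schwarz inequality and \eqref{eq:Zstep} give \eqref{eq:H} with $K=C$. By \eqref{eq:energy} and \eqref{eq:Zstep},
\begin{equation}
\max_{i\le N}\E|Y_{t_i}-Y_i^\pi|^2+\sum_{i<N}\E\int_{I_i}|Z_t-Z_i^\pi|^2\,dt\le C|\pi|.
\label{eq:step2}
\end{equation}
The theorem follows from \eqref{eq:step1}, \eqref{eq:step2} and the triangle inequality.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
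Step~1 and Lemma~\ref{lem:energy} replace the two one-step lemmas and the three successive summations in~\cite{HJQ}. The underlying device, absorbing the $Z$-error into a conditional variance by Young's inequality, is the one used there and is classical~\cite{BT,Zhang04,HPW}. Step~2 and Lemma~\ref{lem:remainder} prove \eqref{eq:step2}, which \cite{HJQ} quotes. They require no derivative of the continuous system, no inverse flow and no representation formula for $Z$.

Neither an estimate of the form \eqref{eq:nu} nor the idea of differentiating the scheme is new; see \cite{XZ}, and also \cite{GL} for the latter. For a decoupled system, the contraction condition of~\cite{XZ} reads $TL_\mu+\sqrt T L_\sigma<1$ and $TL_{f,y}+\sqrt T L_{f,z}<1$ in terms of the individual Lipschitz constants, so those results do not cover Theorem~\ref{thm:total}. The proof there also begins with a separate uniform Lipschitz estimate for the discrete value functions. Lemma~\ref{lem:energy} makes both the condition and this preliminary estimate unnecessary here, and its weight handles the growth of $\sigma$.
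\end{remark}

\subsection{Local Quadrature and Continuation Errors}

This subsection and the proof of Theorem~\ref{thm:rate} follow the standard risk comparison used in~\cite{HJQ}. We include them so that the convergence theorem is proved in full.

Index the three fits of Section~\ref{sec:method} by $\alpha\in\{Z,Y,\con\}$. Let $\widehat R_i^\alpha$ be the empirical squared loss, and let $\widetilde R_i^\alpha$ be the corresponding population loss, averaged over $Q_i$ and the reference nodes. With suprema and infima over $(\R^d)^M$ or $\mathcal H_i$, set
\[
\varepsilon_{i,\alpha}^{\mathrm{gen}}=\sup|\widehat R_i^\alpha-\widetilde R_i^\alpha|,\qquad
\delta_{i,\alpha}^{\mathrm{opt}}=\widehat R_i^\alpha(\text{trained})-\inf\widehat R_i^\alpha,\qquad
\tau_{i,\alpha}=2\varepsilon_{i,\alpha}^{\mathrm{gen}}+\delta_{i,\alpha}^{\mathrm{opt}}.
\]
The best-approximation error of the surrogate class is $\eta_i^2=\inf_{v\in\mathcal H_i}\E|\widehat y_i^{\BQL}(Q_i)-v(Q_i)|^2$.

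\begin{proposition}[Local error bounds]
\label{prop:local}
Assume {\rm(i)--(iii)}, that the above risks and residuals are finite, and that for $1\le j\le N$ and all $p,x,x'$,
\begin{equation}
|\widehat y_j^{\con}(p,x)-\widehat y_j^{\con}(p,x')|\le L_{\con}|x-x'|,\qquad
|\widehat y_j^{\con}(p,x)|\le L_{\con}(1+|x|).
\label{eq:reg}
\end{equation}
Then, with $C$ depending also on $L_{\con}$,
\[
r_{i,Z}\le\frac{C}{Mh_i}+\tau_{i,Z},\qquad
r_{i,Y}\le\frac{Ch_i}{M}+\tau_{i,Y},\qquad
r_{i,\con}\le\eta_i^2+\tau_{i,\con}.
\]
\end{proposition}

\begin{proof}
The definitions give $\widetilde R_i^\alpha(\text{trained})\le\inf\widetilde R_i^\alpha+\tau_{i,\alpha}$, which is the claim for $\alpha=\con$. For $\alpha\in\{Z,Y\}$, put
\[
R_i^\alpha(\vartheta)=\E\big|\mathcal E_i^\alpha(Q_i;\vartheta)-\E_iF_i^\alpha(Q_i,\Delta W_i)\big|^2,\qquad
V_i^\alpha=\E\Var_iF_i^\alpha(Q_i,\Delta W_i).
\]
By \eqref{eq:reg}, $|\widehat Y_{i+1}|\le C(1+|X_i^\pi|)(1+|\Delta W_i|)$, and $F_i^Y(Q_i,\cdot)$ is Lipschitz with constant $C(1+|X_i^\pi|)$. Therefore
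\[
V_i^Z\le\E|F_i^Z(Q_i,\Delta W_i)|^2\le C/h_i,\qquad
V_i^Y\le\E|F_i^Y(Q_i,\Delta W_i)-F_i^Y(Q_i,0)|^2\le Ch_i.
\]
The reference target is unbiased, so $\widetilde R_i^\alpha=R_i^\alpha+V_i^\alpha/K_\alpha$. The last term does not depend on the nodes, whence
\begin{equation}
r_{i,\alpha}=R_i^\alpha(\text{trained})\le\inf R_i^\alpha+\tau_{i,\alpha}.
\label{eq:oracle}
\end{equation}
Finally, the mean of $R_i^\alpha$ over independent $\mathcal N(0,h_i\mathrm{Id})$ nodes is $V_i^\alpha/M$, so $\inf R_i^\alpha\le V_i^\alpha/M$.
\end{proof}

\subsection{Convergence Analysis}

Let $\pi$ be uniform with step $h=T/N$, and put
$\mathcal R_{\mathrm{train}}=\sum_{i<N}\big[h\tau_{i,Z}+(\tau_{i,Y}+\tau_{i,\con})/h\big]$.

\begin{theorem}[Mean-square convergence rate]
\label{thm:rate}
Let the hypotheses of Proposition~\ref{prop:local} hold uniformly in $N$. Suppose that
\[
M\ge c_MN^2,\qquad \max_{i<N}\eta_i^2\le C_{\mathrm{app}}N^{-3},\qquad
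\mathcal R_{\mathrm{train}}\le C_{\mathrm{train}}N^{-1},
\]
with positive constants independent of $N$. Then $\mathcal E_{\mathrm{total}}(\pi)\le Ch$, with $C$ independent of $N$ and $M$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:local} gives $\mathcal R\le CN/M+T^{-1}N^2\max_i\eta_i^2+\mathcal R_{\mathrm{train}}\le Ch$. Apply Theorem~\ref{thm:total}.
\end{proof}

\begin{remark}[Fewer nodes suffice]
The condition $M\ge c_MN^2$ may be replaced by the condition that $M$ is even and $M\ge C_0N$, for a sufficiently large constant $C_0$. To see this, bound the infimum in \eqref{eq:oracle} using $M/2$ independent antithetic pairs $(w,-w)$, as in~\cite{HM}. This gives $\inf R_i^\alpha\le2S_i^\alpha/M$, where $S_i^\alpha$ is defined like $V_i^\alpha$ for the even part of $w\mapsto F_i^\alpha(Q_i,w)$.

The even part of $F_i^Z$ is $(\varphi_i(Q_i,w)-\varphi_i(Q_i,-w))w/(2h)$, so $S_i^Z\le C$ by \eqref{eq:reg}. Taking the even part removes linear terms and does not increase the variance. Hence, with $U_i$ as in Step~1,
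\[
S_i^Y\le\E\Var_i\big(F_i^Y(Q_i,\Delta W_i)-Z_i^\pi\cdot\Delta W_i\big)\le3\E\Var_iU_{i+1}+3\E\nu_i+Ch^3.
\]
By \eqref{eq:energy} and \eqref{eq:nu}, $\sum_iS_i^Y\le C(\mathcal R+h)$. It follows that $\mathcal R\le C_1(N/M)(\mathcal R+h)+Ch$, with $C_1$ independent of $N$ and $M$. Since $\mathcal R<\infty$ by Proposition~\ref{prop:local}, the choice $C_0=2C_1$ yields $\mathcal R\le Ch$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The learning error, the discretization error and the discrete gradient all satisfy the one-step inequality \eqref{eq:H}. A single energy estimate therefore gives the BQL error bound on arbitrary partitions, without the regularity theory of continuous BSDEs. The argument relies on the global Lipschitz continuity of the generator. Like the original theorem, it does not cover generators of quadratic growth.

\appendix
\section{Backward Stability and the Orthogonal Remainder}
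\label{app}

This appendix proves \eqref{eq:energy} and \eqref{eq:nu}.

\subsection{The energy inequality}

\begin{lemma}[Weighted energy inequality]
\label{lem:energy}
Let $(U_i)_{i\le N}$ be an adapted square-integrable sequence of vectors that satisfies \eqref{eq:H} with $K>0$ and adapted $e_i\ge0$. Put $c=2K+1$. For all adapted weights $0\le A_0\le\dots\le A_N$,
\[
\max_{i\le N}\E\big[A_i|U_i|^2\big]+\sum_{i<N}\E\big[A_i\Var_iU_{i+1}\big]
\le3e^{cT}\,\E\Big[A_N|U_N|^2+\sum_{i<N}A_ie_i\Big].
\]
\end{lemma}

\begin{proof}
Use $|a+b|^2\le(1+\lambda)(|a|^2+|b|^2/\lambda)$ with $a=\E_iU_{i+1}$, $b=U_i-a$ and $\lambda=2Kh_i$. Since $|a|^2=\E_i|U_{i+1}|^2-\Var_iU_{i+1}$, condition \eqref{eq:H} gives
\[
|U_i|^2\le(1+2Kh_i)\Big[\big(1+\tfrac12h_i\big)\E_i|U_{i+1}|^2-\tfrac12\Var_iU_{i+1}+\tfrac12e_i\Big].
\]
Thus $|U_i|^2+\frac12\Var_iU_{i+1}\le e^{ch_i}(\E_i|U_{i+1}|^2+e_i)$. Multiply by $e^{ct_i}A_i$, take expectations and use $A_i\le A_{i+1}$. The numbers $u_i=e^{ct_i}\E[A_i|U_i|^2]$ then satisfy
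\[
u_i+\tfrac12\E[A_i\Var_iU_{i+1}]\le u_{i+1}+e^{cT}\E[A_ie_i].
\]
Iterating from any index up to $N$ proves the lemma.
\end{proof}

\subsection{The orthogonal remainder}

\begin{lemma}[Remainder estimate]
\label{lem:remainder}
Under {\rm(i)--(iii)}, the bound \eqref{eq:nu} holds for every partition $\pi$.
\end{lemma}

\begin{proof}
We may assume that the coefficients are $C^1$ in $(x,y,z)$. Indeed, mollifying in these variables at scale $\epsilon\le1$ changes them uniformly by at most $3L\epsilon$, and preserves (ii) and (iii) with $4L$ in place of $L$. For fixed $\pi$, induction over the finitely many steps shows that the resulting $X_i^\pi,Y_i^\pi,Z_i^\pi$ converge in $L^2$ to the original ones as $\epsilon\to0$. Hence $\E\nu_i=\E\Var_iY_{i+1}^\pi-h_i\E|Z_i^\pi|^2$ converges too.

By \eqref{eq:functions}, backward induction and dominated convergence, $y_i$ and $z_i$ are then $C^1$ in $x$ with bounded derivatives. These bounds may depend on $\pi$ and serve only to ensure integrability. Put
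\[
G_i=\nabla_xy_i(Q_i),\qquad \Sigma_i=\sigma(t_i,X_i^\pi),\qquad A_i=\max_{j\le i}|\Sigma_j|^2.
\]

\medskip
\noindent\textit{Step 1: The gradient controls the remainder.}
Let $z=\Sigma_i^\top\E_iG_{i+1}$ and $\phi(w)=y_{i+1}(P,\chi_i(Q_i,w))-z\cdot w$. Then $\nabla\phi(\Delta W_i)=\Sigma_i^\top(G_{i+1}-\E_iG_{i+1})$. By \eqref{eq:proj}, and by \eqref{eq:poincare} applied conditionally on $\mathcal F_{t_i}$,
\begin{equation}
\nu_i\le\Var_i\phi(\Delta W_i)\le h_iA_i\Var_iG_{i+1}.
\label{eq:nuG}
\end{equation}

\medskip
\noindent\textit{Step 2: The gradient satisfies \eqref{eq:H}.}
Fix $i<N$ and a coordinate $k$. The $x_k$-derivative of the variable $\Phi$ in \eqref{eq:functions}, evaluated at $q=Q_i$, is
\[
\xi=G_{i+1}^k+\beta\cdot G_{i+1},\qquad
\beta:=h_i\,\partial_{x_k}\mu(t_i,X_i^\pi)+\partial_{x_k}\sigma(t_i,X_i^\pi)\,\Delta W_i.
\]
Differentiating \eqref{eq:functions} gives $\partial_{x_k}z_i(Q_i)=\D_i\xi$ and
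\begin{equation}
G_i^k-\E_iG_{i+1}^k=\E_i[\beta\cdot G_{i+1}]
+h_i\,\E_i\big[\partial_{x_k}f+\xi\,\partial_yf+\D_i\xi\cdot\nabla_zf\big].
\label{eq:G}
\end{equation}
Here the derivatives of $f$ are evaluated at $(t_i,X_i^\pi,Y_{i+1}^\pi,Z_i^\pi)$ and are bounded by $L$. Write $m^2=\E_i|G_{i+1}|^2$ and $s^2=\Var_iG_{i+1}$, with $m,s\ge0$. We have
\[
|\E_i\beta|\le Lh_i,\qquad \E_i|\beta|^2\le Ch_i,\qquad \E_i\big[|\beta|^2|\Delta W_i|^2\big]\le Ch_i^2.
\]
The Cauchy--Schwarz inequality therefore yields
\[
|\E_i[\beta\cdot G_{i+1}]|\le C\big(h_im+\sqrt{h_i}\,s\big),\qquad
\E_i|\xi|\le Cm,\qquad
|\D_i\xi|\le\frac{s}{\sqrt{h_i}}+Cm.
\]
In the first bound we split $G_{i+1}$ into its conditional mean and its fluctuation, and in the third we applied \eqref{eq:proj} to $G_{i+1}^k$. Inserting these bounds in \eqref{eq:G} for each $k$ gives
\[
|G_i-\E_iG_{i+1}|\le C\big(h_im+\sqrt{h_i}\,s+h_i\big).
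\]
After squaring, this is \eqref{eq:H} for $(G_i)$ with $e_i=h_i$ and $K=C$.

Since $|G_N|\le L$, we conclude from \eqref{eq:nuG}, Lemma~\ref{lem:energy} and \eqref{eq:moments} that
\[
\sum_{i<N}\E\nu_i\le|\pi|\sum_{i<N}\E[A_i\Var_iG_{i+1}]\le C|\pi|\,(L^2+T)\,\E A_N\le C|\pi|.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} C.~Bender and J.~Steiner, A posteriori estimates for backward SDEs, \emph{SIAM/ASA J. Uncertain. Quantif.} 1 (2013), 139--163.

\bibitem{BZ} C.~Bender and J.~Zhang, Time discretization and Markovian iteration for coupled FBSDEs, \emph{Ann. Appl. Probab.} 18 (2008), 143--177.

\bibitem{BT} B.~Bouchard and N.~Touzi, Discrete-time approximation and Monte-Carlo simulation of backward stochastic differential equations, \emph{Stochastic Process. Appl.} 111 (2004), 175--206.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

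\bibitem{GPW} M.~Germain, H.~Pham and X.~Warin, Approximation error analysis of some deep backward schemes for nonlinear PDEs, \emph{SIAM J. Sci. Comput.} 44 (2022), A28--A56.

\bibitem{GL} E.~Gobet and C.~Labart, Error expansion for the discretization of backward stochastic differential equations, \emph{Stochastic Process. Appl.} 117 (2007), 803--829.

\bibitem{HM} J.~M.~Hammersley and K.~W.~Morton, A new Monte Carlo technique: antithetic variates, \emph{Proc. Cambridge Philos. Soc.} 52 (1956), 449--475.

\bibitem{HJQ} Q.~Han, S.~Ji and Y.~Qi, Learning the Brownian motion in machine learning for parametric parabolic PDEs: a backward quadrature approach, arXiv:2611.13795, 2026.

\bibitem{HPW} C.~Hur\'e, H.~Pham and X.~Warin, Deep backward schemes for high-dimensional nonlinear PDEs, \emph{Math. Comp.} 89 (2020), 1547--1579.

\bibitem{KP} P.~E.~Kloeden and E.~Platen, \emph{Numerical Solution of Stochastic Differential Equations}, Springer, 1992.

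\bibitem{MZ} J.~Ma and J.~Zhang, Path regularity for solutions of backward stochastic differential equations, \emph{Probab. Theory Related Fields} 122 (2002), 163--190.

\bibitem{PP} \'E.~Pardoux and S.~Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.

\bibitem{Zhang04} J.~Zhang, A numerical scheme for BSDEs, \emph{Ann. Appl. Probab.} 14 (2004), 459--488.

\bibitem{Zhang17} J.~Zhang, \emph{Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory}, Springer, 2017.

\bibitem{XZ} X.~Zhang, Convergence and sharp rates for adaptive time discretization of fully coupled forward--backward SDEs, arXiv:2612.34219, 2026.

\end{thebibliography}

\end{document}
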